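# Computing the Characteristic Polynomial of Sylvester Matrices without Divisions in Almost Linear Time, in Any Fixed Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that over any fixed field, and for any $\varepsilon>0$, the characteristic polynomial of an $n\times n$ Sylvester matrix is computed by a straight-line program of $O(n^{1+\varepsilon})$ additions and multiplications. In particular, the univariate resultant has division-free circuits of almost linear size. The same bound holds for multiplication matrices modulo a monic polynomial. The programs make no test and no random choice, and are correct on all inputs from any commutative algebra over the field. In positive characteristic the best previous bound we know of is $\tilde O(n^2)$, even for the resultant. The main ingredient is a general theorem: for a fixed prime $p$, $p$-derivations can be removed from a circuit at a cost subexponential in their nesting order. The hidden constants depend on $\varepsilon$ and on the characteristic.

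**Keywords.** Characteristic polynomial, Sylvester matrix, resultant, division-free algorithm, Witt vectors.

## 1 Introduction

This paper is about computing characteristic polynomials of structured matrices with additions and multiplications only. Our main case is the $n\times n$ Sylvester matrix $T$ of two univariate polynomials. It is Toeplitz-like, and its determinant is their resultant. We also treat multiplication matrices modulo a monic polynomial of degree $n$.

Over a field, $\det T$ costs $\tilde O(n)$ operations, which gives $\tilde O(n^2)$ for the characteristic polynomial. For generic $T$, Villard [19] lowered this to $\tilde O(n^{2-1/\omega})$, where $\omega$ is a feasible exponent for matrix multiplication. Karpman, Pernet, Signargout and Villard [11] reached the same bound for generic Toeplitz-like and Hankel-like matrices of constant displacement rank. Later work gives $O(n^{1.458})$ for generic Sylvester matrices [15] and $\tilde O(n^{(\omega+3)/4})$ for generic multiplication matrices [14]. For the related problem of modular composition, almost linear bounds are known in bit complexity over finite fields [12], and for the modulus $x^n$ [13].

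The algorithms of [11, 14, 15, 19] divide by quantities that depend on the input, and are guaranteed only outside a hypersurface. An algorithm without divisions has no exceptional input. For dense matrices, Villard [20] recently showed that the exponent $\omega$ can be reached without divisions. For our matrices, Strassen's elimination of divisions [18] gives only $\tilde O(n^2)$, even for the determinant. When $n!$ is invertible and the modulus is monic, Le Verrier's method with power projection [4, 17] gives $\tilde O(n^{(\omega+1)/2})$, or slightly less with rectangular matrix products. In positive characteristic we know of no subquadratic bound.

We prove the bound $O(n^{1+\varepsilon})$ for all Sylvester and multiplication matrices, without divisions, over every fixed field (Theorem 5.5, Corollaries 6.1 and 6.2). More generally, it holds over every fixed commutative ring in which all but finitely many prime numbers are invertible (Corollary 6.3). The exponent is optimal up to $\varepsilon$.

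The difficulty lies in characteristic $p$. The traces $\tau_k=\operatorname{tr}T^k$ no longer determine the characteristic polynomial, and the known remedies use divisions [16] or a $p$-adic lift of the coefficient field [3]. We use instead the polynomials
$$\frac{\tau_{pj}-\phi(\tau_j)}{pj},$$
where $\phi$ raises each input variable to the power $p$. By Dwork's congruences their coefficients have no $p$ in the denominator. In Section 5 we compute them without dividing by $p$, and we recover the characteristic polynomial from them by a Newton iteration.

This iteration is not yet a circuit. It applies the $p$-derivation $\delta(P)=(\phi(P)-P^p)/p$ of Joyal and Buium [5, 10] to intermediate results, with nesting order $s\approx\log_2 n$. Removing these operations by the sum and product rules multiplies the size by $2^{O(s)}$, which is too much. In Section 4 we reduce this factor to $O(2^{\varepsilon s})$ for arbitrary circuits (Theorem 4.3). As a by-product, $p$-typical Witt vectors of length $s$ can be added and multiplied in $O(2^{\varepsilon s})$ ring operations, for fixed $p$.

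Both sections need multivariate multipoint evaluation in a division-free form for which we know no published source, so we prove it in Section 3. The use of inverse Kronecker substitution there, and the reduction from modular composition, are those of Kedlaya and Umans [12]. The homotopy is Strassen's [18]. The logarithm of Section 5, and the congruence between the Graeffe transform and Frobenius, are classical in $p$-adic number theory; see Coleman [7].

The result has three limitations. The constants are far too large for practical use. The bound is not uniform in $p$, so we do not obtain a single almost linear program over $\mathbb Z$. Finally, we use the commutative algebra behind a Sylvester matrix, and the general Toeplitz and Hankel matrices of [11] are not covered.

**Notation.** A prime $p$ is fixed throughout, and $\Lambda=\mathbb Z_{(p)}$ is the ring of rationals with denominator prime to $p$. Every field of characteristic $p$ or $0$ is a $\Lambda$-algebra. Rings are commutative. Implied constants may depend on $p$, on $\varepsilon$, and on parameters said to be fixed. The notation $\tilde O$ hides logarithmic factors.

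## 2 Material for circuits and quotient algebras

### 2.1 Circuits

A *circuit* has inputs, constants from $\Lambda$, and binary gates $+$ and $\times$. Its *size* is its number of nodes, and its *depth* is the length of a longest path. It computes polynomials over $\Lambda$ and can be run in any $\Lambda$-algebra $R$. Running it in $R[t]/(\mu)$, with $\mu\in\Lambda[t]$ monic of degree $e\ge2$, multiplies its size by $O(e^2)$ and its depth by $O(\log e)$.

By *interpolation points* we mean constant units whose pairwise differences are units. To obtain $m$ of them, take $\mu$ irreducible modulo $p$ and of degree $O(\log m)$, and lift $m$ nonzero elements of the residue field of the local ring $\Lambda[t]/(\mu)$. Computing over this extension costs only logarithmic factors.

In degree $n$, the following operations have circuits of size $\tilde O(n)$ [6, 8]: multiplication, division by a monic polynomial, inversion of a series with constant term $1$, and evaluation and interpolation at interpolation points.

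**Lemma 2.1.** *Suppose that some polynomials of degree at most $D$ in the input $y$, with $D\ge2$, are computed by a circuit of size $S$ that also receives $y^{-1}$. Then they have a circuit of size $D^{O(1)}S$ that does not.*

*Proof.* Run the circuit with $y$ replaced by each of $D+1$ interpolation points, and apply Lagrange's formula. ∎

### 2.2 The Algebra of a Non-Monic Polynomial

We recall the ring attached to a binary form [2, 21]. Let $f=f_0+\dots+f_nx^n$ have indeterminate coefficients, and put $f_i=0$ for $i<0$. Write $[w]_+$ for the part of a Laurent polynomial $w$ with positive exponents, and set
$$H_k=H_k^f=[x^{k-n}f]_+\qquad(k\in\mathbb Z).$$
Then $H_k=0$ for $k\le0$. Modulo $f$ we have $H_n\equiv-f_0$ and $H_k\equiv0$ for $k>n$. Once $f_n$ is inverted, $1,H_1,\dots,H_{n-1}$ is a basis of the quotient by $f$.

For $k\ge0$ we have $H_{k+1}=x(H_k+f_{n-k})$. Hence, for $i,j\ge0$,
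$$H_{i+1}H_j-H_iH_{j+1}=f_{n-i}H_{j+1}-f_{n-j}H_{i+1}.$$
By induction on $i$, the structure constants of the basis lie in $\mathbb Z[f_0,\dots,f_n]$ and have degree at most one in $f_n$.

By specialization, every $f\in R[x]$ of degree at most $n$ thus defines a free $R$-algebra $A_f$ of rank $n$. It equals $R[x]/(f)$ when $f_n$ is a unit. An element $a\in A_f$ is always given by its coordinates $a_0,\dots,a_{n-1}$. Its *representative* is the polynomial $a_0+\sum_{k\ge1}a_kH_k$, and $M_a$ is the matrix of multiplication by $a$. Polynomial identities about $A_f$ may be checked for generic $f$, which has $n$ simple roots.

The map from coordinates to the nonconstant coefficients of the representative is triangular Toeplitz with diagonal $f_n$. So it costs $\tilde O(n)$, and so does its inverse when $f_n^{-1}$ is given. By Lemma 2.1, multiplication in $A_f$ has a circuit of size $\tilde O(n)$.

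## 3 Material for multipoint evaluation

### 3.1 Polynomials with Rapidly Decreasing Degrees

Fix $L\ge2$, and let $N=\beta^{L^L}$ for an integer $\beta\ge2$. For $1\le l\le L$, let $X_l$ be a block of $L^l$ variables, and let $d_l=N^{1/L^l}$. A polynomial is *tiered* if its degree in each variable of $X_l$ is less than $d_l$, for every $l$. Each block contributes $N$ monomials. A tiered polynomial therefore has $N^L$ coefficients, and its total degree is $O(N)$.

Algorithm 1 removes the block $X_l$. Write $Y=(X_{l+1},\dots,X_L)$ and
$$E=\sum_{j>l}L^jd_j,\qquad D=L^ld_l.$$
We use two product grids of interpolation points in dimension $L^l$. The grid $\{g_1,\dots,g_N\}$ has side $d_l$, and the grid $\mathcal G$ has side $(E+1)d_l$.

> **Algorithm 1.** Evaluation at level $l$
>
> *Input:* a tiered $F(X_l,Y)$ over $R$, and $N^{L-l+1}$ points.
> *Output:* the values of $F$ at these points.
>
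> 1. Split the points into $N^{L-l}$ groups $(u_i,v_i)_{1\le i\le N}$, where $u_i$ is the $X_l$-part. Put $u_i(t)=g_i+t(u_i-g_i)$ and work over $R[t]/(t^D)$.
> 2. For each group, find the polynomial map $\psi(X_l)$ of partial degrees less than $d_l$ such that $\psi(u_i(t))=v_i$ for all $i$.
> 3. For each $g\in\mathcal G$, compute $F(g,Y)$ and evaluate it recursively at the $N^{L-l}$ points $\psi(g)$, one for each group.
> 4. For each group, interpolate $F(X_l,\psi(X_l))$ on $\mathcal G$, evaluate it at the $u_i(t)$, and set $t=1$.

At level $L+1$ the polynomial is a constant and there is nothing to compute.

**Proposition 3.1.** *A tiered polynomial can be evaluated at $N^L$ points by a circuit of size $O(N^{L+7})$ and depth $(\log N)^{O(1)}$. Both the coefficients and the points are inputs.*

*Proof.* The matrix of the linear system in Step 2 has the form $V_0(I-Z)$, where $V_0$ is the invertible constant Vandermonde matrix of the first grid and $Z\equiv0\bmod t$. Its inverse is $\prod_{2^j<D}(I+Z^{2^j})\,V_0^{-1}$, so no division is needed.

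The polynomial $F(X_l,\psi(X_l))$ has partial degrees less than $(E+1)d_l$, so its values on $\mathcal G$ determine it. Its value at $u_i(t)$ is $F(u_i(t),v_i)$ modulo $t^D$. The latter has degree less than $D$ in $t$, so it is known exactly, and setting $t=1$ gives $F(u_i,v_i)$.

For $l<L$ we have $E=O(d_{l+1})$ and $d_{l+1}^{L^l}=N^{1/L}$. For $l=L$ we have $E=0$. In both cases
$$|\mathcal G|=N(E+1)^{L^l}=O(N^{1+1/L}),\qquad D=O(N^{1/L}).$$
Outside the recursive calls, naive methods use $O(N^3)$ operations in $R[t]/(t^D)$ per point. If $S_l$ is the size per point at level $l$, then $S_{L+1}=O(1)$ and
$$S_l=O(N^{2/L})\,\bigl(N^{1/L}S_{l+1}+N^3\bigr).$$
Thus $S_1=O(N^6)$. One more factor $N$ absorbs the extension that provides the interpolation points. Each of the $L$ levels uses balanced sums and products and $O(\log N)$ successive matrix products, which gives the depth. ∎

**Lemma 3.2.** *Fix $k<L$. For every $q\ge2$ there is an admissible $N=O(q^{k/(L-k)})$ with the following property. Every polynomial $g(y_1,\dots,y_k)$ of partial degrees at most $q$ is obtained from a tiered polynomial $\tilde g$ by replacing each variable with a fixed power $y_i^\pi$, where $\pi\le(q+1)N$. The coefficients of $\tilde g$ are those of $g$, in fixed positions, and zeros.*

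*Proof.* Take the least $\beta\ge2$ with $N^{L-k}\ge(q+1)^k$. The degree bounds of the variables are at most $N$, and their product is $N^L\ge((q+1)N)^k$. So we can greedily select $k$ disjoint sets of variables, each with product of bounds in $[q+1,(q+1)N)$. Write the exponent of $y_i$ in the mixed radix given by the $i$th set. ∎

**Corollary 3.3.** *Fix $k$ and $\varepsilon>0$. For every $q\ge2$ there is an integer $B$ such that a $k$-variate polynomial of partial degrees at most $q$ can be evaluated at $B$ points in size $O(Bq^\varepsilon)$ and depth $(\log q)^{O(1)}$.*

*Proof.* Choose $L$ with $7k/(L-k)\le\varepsilon$ and take $B=N^L$. Compute the powers of Lemma 3.2 by repeated squaring, and apply Proposition 3.1. ∎

### 3.2 Composition and Power Projection

**Corollary 3.4.** *Let $f$ and $b\in A_f$ be inputs. For every $\varepsilon>0$, the following have circuits of size $O(n^{1+\varepsilon})$:*

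1. *the element $g(b)$, for an input polynomial $g$ of degree at most $n$;*
2. *the values $\lambda(b^j)$ for $0\le j\le n$, for a linear form $\lambda$ given by its values on the basis.*

*Proof.* Lemma 3.2 with $k=1$ gives $g(y)=\tilde g(y^{\pi_1},y^{\pi_2},\dots)$, where $N=O(n^{1/(L-1)})$ and $n\le N^L=O(nN)$. Compute the elements $b_i=b^{\pi_i}$ in $A_f$, and regard their coordinates as new inputs. The coordinates of $\tilde g(b_1,b_2,\dots)$ then have degree $O(N)$ in $f_n$. By Lemma 2.1 we may use $f_n^{-1}$, at the price of a factor $N^{O(1)}$.

Substituting the representatives of the $b_i$ into $\tilde g$ gives a polynomial of degree $O(nN)$ in $x$. Evaluate the representatives at that many interpolation points, apply Proposition 3.1 $O(N)$ times, interpolate, and reduce modulo $f$. The total size is $\tilde O(n)N^{O(1)}$, with an exponent of $N$ that does not depend on $L$. Taking $L$ large proves (1).

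The values in (2) are the derivatives of $\lambda(g(b))$ with respect to the coefficients of $g$. By the Baur–Strassen theorem [1], computing all first derivatives increases the size by a constant factor only. ∎

## 4 An algorithm for removing $p$-derivations

Let $\mathcal R$ be the polynomial ring over $\Lambda$ in the inputs of a circuit. Let $\phi$ be the $\Lambda$-algebra endomorphism that raises each input to the power $p$. Since $\phi(P)\equiv P^p\bmod p$, the formula
$$\delta(P)=\frac{\phi(P)-P^p}{p}$$
defines a map from $\mathcal R$ to itself.

A *$\delta$-circuit* is a circuit that may also contain unary gates $\delta$. The *order* of a node is the largest number of $\delta$-gates on a path ending at that node, itself included. The order of the $\delta$-circuit is the largest order of a node. A $\delta$-gate acts on polynomials rather than on their values, so it must be removed before the circuit can be run.

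### 4.1 Witt Vectors

We use two standard facts on $p$-typical Witt vectors of length $\ell+1$ [9, Section 1].

**(W1)** The set $W(R)=R^{\ell+1}$ is a ring. Coordinate $j$ of a sum or product is an integer polynomial in the coordinates $0,\dots,j$ of the operands. The *ghost components*
$$w_j(y)=\sum_{i\le j}p^iy_i^{p^{j-i}}\qquad(0\le j\le\ell)$$
are ring homomorphisms, and they determine $y$ if $R$ has no $p$-torsion.

**(W2)** (Dwork's lemma.) Suppose that $R$ has an endomorphism $\phi$ with $\phi(r)\equiv r^p\bmod p$. Then $g_0,\dots,g_\ell$ are the ghost components of a Witt vector if and only if $g_j\equiv\phi(g_{j-1})\bmod p^j$ for $1\le j\le\ell$.

For $P\in\mathcal R$, let $\theta(P)$ be the vector with ghost components $P,\phi(P),\dots,\phi^\ell(P)$. The map $\theta:\mathcal R\to W(\mathcal R)$ is a ring homomorphism, and coordinate $0$ of $\theta(P)$ is $P$. It sends an input $y$ to $(y,0,\dots,0)$ and a constant to a vector of constants.

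**Lemma 4.1.** *For $j<\ell$, coordinate $j$ of $\theta(\delta P)$ is a fixed integer polynomial in the coordinates $0,\dots,j+1$ of $\theta(P)$.*

*Proof.* The ghost components of $\theta(\delta P)$ are $g_j=(w_{j+1}-w_j^p)/p$, evaluated at $y=\theta(P)$. Let $y$ be generic instead, with $\phi(y_i)=y_i^p$. Then
$$w_j-\phi(w_{j-1})=p^jy_j. \tag{1}$$
Hence $g_j\in\mathbb Z[y_0,\dots,y_{j+1}]$, and $w_j^p\equiv\phi(w_{j-1})^p\bmod p^{j+1}$ for $j\ge1$. With (1) at index $j+1$, this gives $g_j\equiv\phi(g_{j-1})\bmod p^j$. Apply (W2) and specialize $y$. ∎

Let $V^i[u]$ be the vector with $u$ in position $i$ and zeros elsewhere. For $k\ge2$, let $c_j(u_1,\dots,u_k)$ be coordinate $j$ of $V^0[u_1]+\dots+V^0[u_k]$. It is homogeneous of degree $p^j$. Comparing ghost components gives $y=\sum_iV^i[y_i]$ and
$$V^i[u_1]+\dots+V^i[u_k]=\sum_{j\le\ell-i}V^{i+j}[c_j(u)], \tag{2}$$
$$V^i[u]\cdot V^j[v]=p^i\,V^j[u^{p^{j-i}}v]\qquad(i\le j). \tag{3}$$

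### 4.2 Description of the Algorithm

Adding terms two at a time with (2) doubles the number of carries at each position. We add $k$ terms at a time, and evaluate the carry polynomials $c_j$ for many additions at once.

> **Algorithm 2.** Witt addition with $k$-ary carries
>
> *Input:* $y,y'\in W(R)$.
> *Output:* $y+y'$.
>
> 1. For $0\le i\le\ell$, let $\mathcal B_i$ be the list $(y_i,y_i')$.
> 2. For $i=0,\dots,\ell$, while $\mathcal B_i$ has more than one element:
>    - remove $\min(k,|\mathcal B_i|)$ elements and pad them with zeros to form $u\in R^k$;
>    - append $c_j(u)$ to $\mathcal B_{i+j}$ for $0\le j\le\ell-i$.
> 3. Return the remaining element of each list.

**Proposition 4.2.** *For every $\varepsilon>0$ there are integers $\ell,B\ge1$ such that $\kappa=2^{\varepsilon\ell}\ge\ell+1$, and $B$ independent sums, or $B$ independent products, in $W(R)$ have a circuit of size at most $\kappa B$ and depth at most $\kappa$.*

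*Proof.* By (2), Algorithm 2 preserves $\sum_i\sum_{u\in\mathcal B_i}V^i[u]$, so it is correct. Its control does not depend on the data.

Let $J_i$ be the number of iterations at positions below $i$. When position $i$ is reached, $\mathcal B_i$ has $J_i+2$ elements. This position therefore takes $\lceil(J_i+1)/(k-1)\rceil\le(J_i+k-1)/(k-1)$ iterations. With $\rho=1+1/(k-1)$ we get
$$J_{i+1}+k-1\le\rho\,(J_i+k-1).$$
For fixed $k$, an addition thus uses $O(\ell\rho^\ell)$ evaluations of polynomials $c_j$.

By (3), with repeated squaring and doubling, a product in $W(R)$ uses $O(\ell^3)$ multiplications in $R$ and $O(\ell^3)$ additions in $W(R)$. So each of the two operations is a fixed sequence of $O(\ell^4\rho^\ell)$ evaluations of $k$-variate polynomials of degree at most $p^\ell$.

Fix $k$ with $\rho\le2^{\varepsilon/3}$ and $\varepsilon'>0$ with $p^{\varepsilon'}\le2^{\varepsilon/3}$. Take $B$ from Corollary 3.3 for $k$, $\varepsilon'$ and $q=p^\ell$, and perform each evaluation for the $B$ instances together. The size is $O(B\ell^42^{2\varepsilon\ell/3})$ and the depth is $\ell^{O(1)}2^{\varepsilon\ell/3}$. It remains to take $\ell$ large. ∎

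### 4.3 Cost Analysis

The integers $\ell$ and $B$ are constants. Applying Proposition 4.2 repeatedly removes $\ell$ levels of $\delta$-gates at a time.

**Theorem 4.3.** *Fix $p$ and $\varepsilon>0$. The polynomials computed by a $\delta$-circuit of size $S$ and order $s$ have an ordinary circuit over $\mathbb Z_{(p)}$ of size $O(2^{\varepsilon s}S)$.*

*Proof.* Take $\ell,B,\kappa$ from Proposition 4.2. For $b\ge0$ we build an ordinary circuit $C_b$, of size $S_b$ and depth $D_b$, that computes all nodes of order at most $b\ell$. The nodes of order $0$ form $C_0$, so $S_0,D_0\le S$.

Append to $C_b$ the nodes of the given $\delta$-circuit whose order lies in $(b\ell,(b+1)\ell]$. The result is a $\delta$-circuit $C'$ of order at most $\ell$. We obtain $C_{b+1}$ by simulating $C'$ in $W(\mathcal R)$:

- inputs and constants are replaced by their images under $\theta$;
- gates $+$ and $\times$ are replaced by Witt operations;
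- $\delta$-gates are replaced by the polynomials of Lemma 4.1, with last coordinate $0$.

Consider a node of order $d$ in $C'$ that computes $P$. By induction, using (W1) and Lemma 4.1, its vector agrees with $\theta(P)$ in the coordinates $0,\dots,\ell-d$. In particular its coordinate $0$ is $P$, as required.

To simulate $C_b$, group its gates by depth and by type. Cut each of the at most $2D_b$ groups into batches of $B$ gates, padding the last batch, and apply Proposition 4.2 to each batch. An input or a constant needs at most $\ell+1\le\kappa$ nodes. Each appended node is simulated separately, with at most $K$ nodes for some constant $K$. Hence
$$D_{b+1}\le\kappa D_b+KS,\qquad S_{b+1}\le\kappa(S_b+2BD_b)+KS.$$
Since $\kappa\ge2$, this gives $D_b=O(\kappa^bS)$ and $S_b=O((b+1)\kappa^bS)$. For $b=\lceil s/\ell\rceil$ the size is $O((s+1)2^{\varepsilon s}S)$. Replacing $\varepsilon$ by $\varepsilon/2$ ends the proof. ∎

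The next consequence is not needed later.

**Corollary 4.4.** *For fixed $p$ and $\varepsilon>0$, the sum and the product of Witt vectors of length $s$ have circuits over $\mathbb Z_{(p)}$ of size $O(2^{\varepsilon s})$.*

*Proof.* Let $Z$ be the sum or the product of the inputs $y,y'$. Put $w_{-1}=0$. By (1), the quantity $r_j=(w_j(Z)-\phi(w_{j-1}(Z)))/p^j$ equals, respectively,
$$y_j+y_j'\qquad\text{or}\qquad y_jw_j(y')+y_j'w_j(y)-p^jy_jy_j'.$$
Expanding the ghost components gives
$$Z_j=r_j+\sum_{i<j}q_{i,j-i},\qquad q_{i,m}=\frac{\phi(Z_i)^{p^{m-1}}-Z_i^{p^m}}{p^m}.$$
We have $q_{i,1}=\delta(Z_i)$ and
$$q_{i,m+1}=\sum_{l=1}^p\binom pl p^{ml-m-1}\,q_{i,m}^l\,Z_i^{p^m(p-l)},$$
where the coefficients are integers. This is a $\delta$-circuit of size $s^{O(1)}$ and order less than $s$, and Theorem 4.3 applies. ∎

## 5 An algorithm based on Dwork's congruences

The inputs are now the coefficients of $f$ and the coordinates of $a\in A_f$. We write $f^\phi$ and $a^\phi$ for the same lists with every entry raised to the power $p$. Let $\tau_j(f,a)=\operatorname{tr}M_a^j$, so that $\phi(\tau_j(f,a))=\tau_j(f^\phi,a^\phi)$. On polynomials or series in one variable, let $\Phi$ apply $\phi$ to the coefficients and raise the variable to the power $p$.

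**Principle of the algorithm.** For a series $g\in1+z\mathcal R[[z]]$, define
$$\operatorname{Log}g=\log g-\frac1p\Phi(\log g)=\frac1p\log\frac{g^p}{\Phi(g)}.$$
Let $c(z)=\det(I-zM_a)$ and $\tau_k=\tau_k(f,a)$. From $\log c=-\sum_k\tau_kz^k/k$ we get
$$\operatorname{Log}c=-\sum_{p\nmid k}\frac{\tau_k}{k}z^k-\sum_{j\ge1}\frac{\tau_{pj}-\phi(\tau_j)}{pj}z^{pj}. \tag{4}$$
We first compute (4) modulo $z^{n+1}$ by an ordinary circuit. We then invert $\operatorname{Log}$ by a $\delta$-circuit of logarithmic order, and apply Theorem 4.3.

### 5.1 Computing the Quotients

**Lemma 5.1.** *Given the coefficients of $g\in\mathcal R[x]$ of degree less than $m$, the polynomial $\Delta(g)=(g^p-\Phi(g))/p$ is computed with $\tilde O(m)$ gates, which increase the order by at most one.*

*Proof.* If $g$ has degree $0$, then $\Delta(g)=-\delta(g)$. Otherwise split $g=u+x^rv$ into halves and use
$$\Delta(g)=\Delta(u)+x^{pr}\Delta(v)+\sum_{0<i<p}\frac1p\binom pi u^i(x^rv)^{p-i}.\qquad∎$$

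The next lemma links $\tau_{pj}$ to $\phi(\tau_j)$ through two explicit congruences modulo $p$.

**Lemma 5.2.** *A circuit of size $\tilde O(n)$ computes a polynomial $E$ of degree less than $n$ and elements $b,v\in A_f$ such that*
$$a^p=b+pv,\qquad \tau_j(f,b)=\tau_j(f^\phi+pE,a^\phi)\quad\text{for all }j.$$

*Proof.* Let $G(x)=f_n^p\prod_\xi(x-\xi^p)$ be the Graeffe transform of $f$, where $\xi$ runs over the roots of $f$. Compute
$$\prod_{i=0}^{p-1}\Bigl(\sum_jf_j\,y^{i(n-j)}x^j\Bigr)\equiv\sum_{i=0}^{p-1}\Gamma_i(x)y^i\pmod{y^p-1}.$$
At a primitive $p$th root of unity $y=\zeta$, the product equals $G(x^p)$, which does not depend on the choice of $\zeta$. Hence $\Gamma_1=\dots=\Gamma_{p-1}$ and $G(x^p)=\Gamma_0-\Gamma_1$. At $y=1$ the product equals $f^p$, so $G(x^p)=f^p-p\Gamma_1$. Therefore
$$G=f^\phi+pE,\qquad E(x^p)=\Delta(f)-\Gamma_1.$$
We have $\deg E<n$ because $G$ and $f^\phi$ have the same leading coefficient.

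Let $\mathbf a$ be the representative of $a$. With $H_k^E=[x^{k-n}E]_+$, put
$$\mathbf b=a_0^p+\sum_{k\ge1}a_k^pH_k^G(x^p),\qquad \mathbf v=\Delta(\mathbf a)-\sum_{k\ge1}a_k^pH_k^E(x^p).$$
Since $H_k^G=H_k^{f^\phi}+pH_k^E$, we have $\mathbf a^p=\mathbf b+p\mathbf v$. By Lemma 5.1 and Theorem 4.3 with $s=1$, the polynomials $E,\mathbf b,\mathbf v$ have ordinary circuits of size $\tilde O(n)$. Given $f_n^{-1}$, so do the classes $b,v$ of $\mathbf b,\mathbf v$ modulo $f$. The value of $b$ at $\xi$ is the value of $a^\phi\in A_G$ at the root $\xi^p$ of $G$, which gives the identity on traces.

It remains to remove $f_n^{-1}$. The polynomial $f^*=G(x^p)/f$ is the product of the factors with $i\ge1$ at $y=\zeta$. Its coefficients are thus integer polynomials of degree $p-1$ in those of $f$. Now
$$H_k^G(x^p)=[x^{p(k-n)}f^*f]_+$$
is a combination of the $H_i^f$, $i\in\mathbb Z$, whose coefficients are those of $f^*$. So the coordinates of $b$ are polynomials of degree at most $p$ in $f_n$. The same holds for $pv=a^p-b$, hence for $v$. Lemma 2.1 applies. ∎

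**Lemma 5.3.** *Take as inputs polynomials $F$ and $E$ of degrees at most $n$ and $n-1$, and coordinate vectors $b$ and $v$. For every $\varepsilon>0$, a circuit of size $O(n^{1+\varepsilon})$ computes, for $1\le j\le n$, both $\tau_j(F,b)$ and*
$$Q_j(F,E,b,v)=\frac{\tau_j(F+pE,\,b+pv)-\tau_j(F,b)}{pj}.$$

*Proof.* Introduce a further input $\eta$ and put $F_\eta=F+\eta E$. Let $b_\eta\in A_{F_\eta}$ have coordinates $b+\eta v$, representative $\mathbf b(\eta,x)$ and multiplication matrix $M$. Put $t_j(\eta)=\operatorname{tr}M^j$ and $\lambda(w)=\operatorname{tr}(M_w\,\partial_\eta M)$. Then
$$\partial_\eta t_j=j\,\sigma_j,\qquad\text{where }\sigma_j(\eta)=\lambda(b_\eta^{j-1}). \tag{5}$$

We first compute $\lambda$ on the basis. Evaluation at the roots $\xi$ of $F_\eta$ diagonalizes all the $M_w$. The derivative of this change of basis contributes to $\partial_\eta M$ a commutator with $M$, whose product with $M_w$ has trace zero. Since $d\xi/d\eta=-E(\xi)/\partial_xF_\eta(\xi)$, we obtain
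$$\lambda(w)=\sum_\xi w(\xi)\frac{d}{d\eta}\mathbf b(\eta,\xi)=\sum_\xi\frac{w(\xi)J(\xi)}{\partial_xF_\eta(\xi)},\qquad J=\partial_\eta\mathbf b\;\partial_xF_\eta-E\,\partial_x\mathbf b.$$
So $\lambda(x^i)$ is the coefficient of $x^{-i-1}$ in the expansion of $J/F_\eta$ at infinity. Given $F_n^{-1}$, the values of $\lambda$ on the basis therefore cost $\tilde O(n)$. By the definition of $\lambda$ they are polynomials of degree at most $2$ in $F_n$, and Lemma 2.1 removes $F_n^{-1}$. The trace form is treated in the same way, with $J=\partial_xF_\eta$. Corollary 3.4 now gives a circuit of size $O(n^{1+\varepsilon/2})$ for all the $t_j(\eta)$ and $\sigma_j(\eta)$.

Let $e\ge1$ be minimal with $p^e\ge n$, and run this circuit modulo $\eta^{e+1}(\eta-p)$. This multiplies its size by $O(e^2)$. Write $t_j=\sum_lt_{j,l}\eta^l$ and $\sigma_j=\sum_l\sigma_{j,l}\eta^l$. The remainders give $t_{j,l}$ and $\sigma_{j,l}$ for $l\le e$, including $t_{j,0}=\tau_j(F,b)$.

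Let $r_j$ be the coefficient of $\eta^{e+1}$ in the remainder of $t_j$. This remainder agrees with $t_j$ at $\eta=p$, so
$$t_j(p)-t_j(0)=\sum_{l=1}^et_{j,l}\,p^l+r_j\,p^{e+1}.$$
By (5), $l\,t_{j,l}=j\,\sigma_{j,l-1}$. Hence
$$Q_j=\sum_{l=1}^e\frac{p^{l-1}}{l}\,\sigma_{j,l-1}+\frac{p^e}{j}\,r_j.$$
All the constants $p^{l-1}/l$ and $p^e/j$ lie in $\Lambda$. ∎

### 5.2 Recovering the Characteristic Polynomial

**Lemma 5.4.** *Given $g\in1+z\mathcal R[z]$ of degree less than $m$, the series $\operatorname{Log}g$ modulo $z^m$ is computed with $\tilde O(m)$ gates, which increase the order by at most one.*

*Proof.* Compute $\Delta(g)$ by Lemma 5.1, then $h=\Delta(g)/(g^p-p\Delta(g))$ modulo $z^m$. The denominator is $\Phi(g)$ and has constant term $1$. We have $h(0)=0$ and $\operatorname{Log}g=\frac1p\log(1+ph)$. Let $e\ge1$ be minimal with $p^e\ge m$. Differentiating both sides shows that
$$\operatorname{Log}g=\sum_{l=1}^e\frac{(-p)^{l-1}}{l}h^l+(-p)^e\int_0^z\frac{h^eh'}{1+ph}\,dz.$$
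The last term needs only the constants $(-p)^e/j$ with $1\le j<m$, which lie in $\Lambda$. ∎

> **Algorithm 3.** Characteristic polynomial, as a $\delta$-circuit
>
> *Input:* $f$ of degree at most $n$, and $a\in A_f$.
> *Output:* $\det(yI-M_a)$.
>
> 1. Compute $E,b,v$ by Lemma 5.2, and $\tau_1,\dots,\tau_n$ by Lemma 5.3.
> 2. For $1\le j\le n/p$, set $q_j\leftarrow Q_j(f,0,b,v)+Q_j(f^\phi,E,a^\phi,0)$.
> 3. Set $u\leftarrow-\sum_{k\le n,\ p\nmid k}\tau_kz^k/k-\sum_{j\le n/p}q_jz^{pj}$ and $g\leftarrow1$.
> 4. For $i=1,\dots,\lceil\log_2(n+1)\rceil$, set $g\leftarrow g\,(1+u-\operatorname{Log}g)\bmod z^{\min(2^i,\,n+1)}$.
> 5. Return $y^ng(1/y)$.

**Theorem 5.5.** *Fix a prime $p$ and $\varepsilon>0$. The characteristic polynomial of $a\in A_f$ is computed from $f$ and $a$ by a division-free circuit over $\mathbb Z_{(p)}$ of size $O(n^{1+\varepsilon})$.*

*Proof.* By Lemma 5.2,
$$pj\,q_j=\bigl(\tau_j(f,a^p)-\tau_j(f,b)\bigr)+\bigl(\tau_j(f,b)-\tau_j(f^\phi,a^\phi)\bigr)=\tau_{pj}-\phi(\tau_j).$$
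So (4) gives $u\equiv\operatorname{Log}c\bmod z^{n+1}$.

Suppose that $g\equiv c\bmod z^m$, and write $c=g(1+h)$ with $z^m\mid h$. The map $\operatorname{Log}$ turns products into sums, and $\Phi(\log(1+h))$ is divisible by $z^{pm}$. Hence
$$\operatorname{Log}c-\operatorname{Log}g=\operatorname{Log}(1+h)\equiv h\pmod{z^{2m}}.$$
Each iteration of Step 4 therefore doubles the precision, up to $n+1$, and at the end $g=c$.

Steps 1 to 3 form an ordinary circuit of size $O(n^{1+\varepsilon/2})$. By Lemma 5.4, Step 4 adds $\tilde O(n)$ gates, and the final order is at most $\lceil\log_2(n+1)\rceil$. Theorem 4.3, applied with $\varepsilon/2$, removes the $\delta$-gates and multiplies the size by $O(n^{\varepsilon/2})$. ∎

## 6 Special matrices and coefficient rings

### 6.1 Multiplication and Sylvester Matrices

Fix a field $\mathbb K$ and $\varepsilon>0$. Let $p$ be the characteristic of $\mathbb K$, or $p=2$ in characteristic zero. The circuit of Theorem 5.5 can then be run over $\mathbb K$ and over every $\mathbb K$-algebra.

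**Corollary 6.1.** *The characteristic polynomial of multiplication by a polynomial of degree less than $n$, modulo a monic polynomial of degree $n$, has a division-free circuit over $\mathbb K$ of size $O(n^{1+\varepsilon})$.*

*Proof.* When $f_n=1$, the conversion from the monomial basis to coordinates in $A_f$ costs $\tilde O(n)$ and needs no division. ∎

Let $u$ and $v$ have degrees at most $r$ and $m$, where $r,m\ge1$ and $n=r+m$. No assumption is made on their leading coefficients. Their Sylvester matrix $T$ has as columns the coefficient vectors of
$$v,\ xv,\ \dots,\ x^{r-1}v,\ u,\ xu,\ \dots,\ x^{m-1}u.$$
The usual row convention is obtained by transposing and reversing the order of rows and columns, which preserves the characteristic polynomial.

**Corollary 6.2.** *A division-free circuit over $\mathbb K$ of size $O(n^{1+\varepsilon})$ computes the characteristic polynomial of $T$, the resultant $\operatorname{Res}(u,v)$, and polynomials $U,V$ with*
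$$Uv+Vu=\operatorname{Res}(u,v),\qquad\deg U<r,\quad\deg V<m.$$

*Proof.* Put $f=x^rv-u$. Then $H_m^f=[v-x^{-r}u]_+=v-v_0$, so $v$ is the representative of $a=v_0+H_m\in A_f$.

Let $u$ and $v$ be generic. Since $x^{r+j}v\equiv x^ju\bmod f$, the matrix $T$ is that of multiplication by $v$ modulo $f$ in the monomial basis. So $T$ and $M_a$ have the same characteristic polynomial $\chi$. This is a polynomial identity, hence it holds for all $u$ and $v$. Theorem 5.5 gives $\chi$, and $\chi(0)=\pm\operatorname{Res}(u,v)$.

Write $\chi(y)=y\,\psi(y)+\chi(0)$. Compute $\psi(a)$ by Corollary 3.4, and write its representative as $U+x^rV$ with $\deg U<r$. By the Cayley–Hamilton theorem, $a\,\psi(a)=-\chi(0)$. Thus $Uv+Vu=-\chi(0)$ for generic inputs, and hence for all inputs. It remains to adjust the sign. ∎

### 6.2 Other Coefficient Rings

**Corollary 6.3.** *Theorem 5.5 and Corollaries 6.1 and 6.2 hold over every fixed commutative ring $R$ in which all but finitely many prime numbers are invertible. This includes all local rings and all rings of nonzero characteristic. The hidden constant depends on $\varepsilon$ and on the set of non-invertible primes.*

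*Proof.* Let $\Pi$ be a nonempty finite set of primes that contains the non-invertible ones. For each $p\in\Pi$, the constructions above give a circuit over $\mathbb Z_{(p)}$ for the desired outputs.

Clear its denominators by computing at each node a known integer multiple of the original value. Multipliers are multiplied at a product gate, and brought to a common value at a sum gate and at the outputs. This increases the size by a constant factor. It gives a circuit over $\mathbb Z$ for $N_p$ times the outputs, where $N_p$ is an integer not divisible by $p$.

The gcd of the $N_p$ has no prime factor in $\Pi$, so it is a unit of $R$. A fixed $R$-linear combination of these $|\Pi|$ circuits therefore computes the outputs. ∎
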